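# Accuracy Certificates for Cutting Plane Methods via Inscribed Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gladin, Gasnikov and Dvurechensky obtain accuracy certificates for polytope-based cutting plane methods from a linear program. Their main theorem bounds the optimal value of this program from below in terms of the volume of the localizer. We give a short proof of that theorem from first principles. The unit normals of the constraints touching a largest ball in the localizer have a vanishing convex combination, and its coefficients, rescaled, form the required feasible point. The argument needs no lifting, polar sets or John ellipsoids. It also gives a stronger bound, with no dimension factor and with the best possible leading constant.

**Keywords:** cutting plane methods · accuracy certificate · inexact oracle · Chebyshev center

## 1 Introduction

Accuracy certificates, due to Nemirovski, Onn and Rothblum [8], are weights on the steps of an algorithm that yield an approximate solution and a computable bound on its error. Gladin, Gasnikov and Dvurechensky [5] extended them to inexact oracles. They also showed that, for a cutting plane method whose localizers are polytopes, one linear program (LP) provides such weights.

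Their main result, [5, Theorem 4.1], says that the value of this LP is large when the volume of the localizer is small. Convergence of the certificates, [5, Corollary 4.1], follows from it.

The proof in [5] lifts the localizer to $\mathbb R^{n+1}$ and computes the polar of the lifted set, using a formula for the polar of an intersection and the description of the polar of a polyhedral cone. It then finds a thin direction by John's theorem and decomposes two opposite vectors in the polar. We replace all of these steps with the optimality condition for a largest ball inscribed in the localizer.

**Related literature.** The thin-direction approach originates in [8]. We keep two ideas from [5, 8]: testing the multipliers against a ball contained in the feasible set, and bounding the residual by a weighted sum of slacks.

The largest ball in a polytope and its optimality condition are classical. See [1, Section 8.5.1] for the Chebyshev center, and [3] for a cutting plane method based on it. Rodomanov and Nesterov [9] normalize weights by the norms of all cuts, as we do, and convert the resulting gap into a residual bound.

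The construction closest to ours is that of Jiang, Lee, Song and Wong [6, Appendix C.5]. For convex-concave games, they use an LP to find a convex combination of the cut functions that is constant. Loginov et al. [7] obtain a certificate for centroid cuts from the minimax theorem. Dadush, Végh and Zambelli [2] extract approximate Farkas certificates through quadratic forms, and Gladin [4] certifies a dimension-adaptive method under a volume-reduction assumption. Thus the use of duality after a volume argument is not new. These works concern other certificates, and we know of no proof of [5, Theorem 4.1] besides the original one.

**Contributions.** This note provides:

- a self-contained proof of [5, Theorem 4.1] under its original assumptions;
- a sharper form of that theorem, in terms of the inradius of the localizer and without the factor $n$;
- a short derivation of [5, Corollary 4.1], with a residual bound smaller by a factor of at least $8n$.

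Section 2 recalls the problem and the notion of a certificate. Section 3 describes the algorithms and states the results, and Section 4 shows that the new constant is sharp. The proofs are in the appendices; the main theorem is proved in B.1 and B.2.

## 2 Certificates and Their Residuals

The setting is that of [5]. A *solid* is a compact convex subset of $\mathbb R^n$ with nonempty interior. All norms and balls are Euclidean. For a solid $K$, we write $D(K)$ for its diameter, $r(K)$ for the largest radius of a ball contained in $K$, and $\rho(K)$ for the radius of a ball with the same volume as $K$. Comparing volumes gives
$$r(K)\le \rho(K). \tag{1}$$

### 2.1 Problem Setting

We minimize a convex function $F$ over a solid $X$, with $F$ finite on $\operatorname{int}X$. Put $r:=r(X)$. A query at a point $x$ returns a vector $e$ in one of two ways.

- If $x\notin\operatorname{int}X$, a separation oracle returns $e\ne0$ with $\langle e,y-x\rangle\le0$ for all $y\in X$.
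- If $x\in\operatorname{int}X$, a $\delta$-oracle returns $e$ with
$$F(y)\ge F(x)+\langle e,y-x\rangle-\delta\qquad\text{for all } y\in X. \tag{2}$$

The approximate function values supplied by the $\delta$-oracle play no role below.

### 2.2 Protocols and Certificates

The queries and answers of the first $\tau$ steps form the *protocol* $P_\tau=\{(x_t,e_t)\}_{t=1}^\tau$. Step $t$ is *productive* if $x_t\in\operatorname{int}X$, and $I_\tau$ denotes the set of productive steps.

**Definition 2.1** ([8]). A *certificate* for $P_\tau$ is a vector $\xi\in\mathbb R^\tau_+$ with $\sum_{t\in I_\tau}\xi_t=1$. Its *residual* on a solid $\mathbf B\supseteq X$ is
$$\epsilon_{\rm cert}(\xi\mid P_\tau,\mathbf B):=\max_{x\in\mathbf B}\sum_{t=1}^\tau\xi_t\langle e_t,x_t-x\rangle .$$

The next fact explains the interest in small residuals. Our other proofs do not use it.

**Proposition 2.1** ([5]). *For every certificate $\xi$, the point $x^\tau=\sum_{t\in I_\tau}\xi_tx_t$ satisfies*
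$$F(x^\tau)-\inf_XF\le\epsilon_{\rm cert}(\xi\mid P_\tau,\mathbf B)+\delta .$$

The proof is recalled in Appendix A.1.

## 3 Certificates for Polytope-Based Cutting Plane Methods

### 3.1 The Class of Algorithms

A polytope-based cutting plane algorithm maintains *localizers* $Q_1\supseteq X,\ Q_2,\dots$, which are bounded polytopes with nonempty interior. At step $t$ it queries a point $x_t\in\operatorname{int}Q_t$ and stops if $e_t=0$. Otherwise the step is *nonterminal*, and the algorithm chooses
$$Q_{t+1}\supseteq\{x\in Q_t:\langle e_t,x-x_t\rangle\le0\}.$$
Old constraints may be dropped. A constraint added at step $t$ has normal $e_t$ and is satisfied by $x_t$.

Fix a nonterminal step $\tau$ and write
$$Q_{\tau+1}=\{x:Ax\le b\}=\{x:a_i^\top x\le b_i,\ i=1,\dots,m\},\qquad \sigma:=r(Q_{\tau+1})>0 .$$
The indices split into three classes: $\mathcal I_\tau$ for constraints inherited from $Q_1$, $\mathcal P_\tau$ for those added at productive steps, and $\mathcal N_\tau$ for those added at nonproductive steps. If $t(i)$ is the step at which constraint $i$ was added, then
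$$a_i=e_{t(i)},\qquad a_i^\top x_{t(i)}\le b_i\qquad(i\in\mathcal P_\tau\cup\mathcal N_\tau). \tag{3}$$
The inclusion $X\subseteq Q_1$, the separation property and (3) give
$$a_i^\top y\le b_i\qquad(y\in X,\ i\notin\mathcal P_\tau). \tag{4}$$

We take all $a_i$ to be nonzero. This is automatic for added constraints. An initial row of the form $0\le b_i$ can be deleted without changing the LP value or the certificates defined below.

### 3.2 Certificates from a Linear Program

The LP introduced in [5] is
$$\max_{\lambda\in\mathbb R^m}\ D_\tau(\lambda):=\sum_{i\in\mathcal P_\tau}\lambda_i\|a_i\|\qquad\text{s.t.}\quad\lambda\ge0,\quad A^\top\lambda=0,\quad b^\top\lambda\in[0,2]. \tag{5}$$
We also use the sum over all rows, $S(\lambda):=\sum_{i=1}^m\lambda_i\|a_i\|$. If $A^\top\lambda=0$, the weighted sum of slacks is the same at every point:
$$\sum_{i=1}^m\lambda_i(b_i-a_i^\top x)=b^\top\lambda\qquad\text{for all }x\in\mathbb R^n. \tag{6}$$

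**Lemma 3.1.** *The LP (5) has an optimal solution, and its value is at most $2/\sigma$.*

See Appendix A.2 for the proof.

**Definition 3.1** ([5]). Let $\lambda$ be feasible for (5), with $d_\tau:=\sum_{i\in\mathcal P_\tau}\lambda_i>0$. The certificate *induced by* $\lambda$ is
$$\xi_t:=\frac1{d_\tau}\sum_{i\in\mathcal P_\tau\cup\mathcal N_\tau:\ t(i)=t}\lambda_i,\qquad t=1,\dots,\tau .$$

**Theorem 3.1.** *Every optimal solution $\lambda^*$ of (5) satisfies*
$$D_\tau(\lambda^*)\ge\frac{2}{D(X)}\left(\frac r\sigma-1\right). \tag{7}$$
*In particular, the bound of [5, Theorem 4.1] holds:*
$$D_\tau(\lambda^*)\ge\frac1{D(Q_1)}\left(\frac{r}{2n\rho(Q_{\tau+1})}-1\right). \tag{8}$$

The proof, in Appendices B.1 and B.2, evaluates (6) at two points: the center of a largest ball in $Q_{\tau+1}$ and the center of a largest ball in $X$.

To state the consequence for residuals, put, when $I_\tau\neq\emptyset$,
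$$W_\tau:=\max_{t\in I_\tau}\max_{x\in X}\langle e_t,x-x_t\rangle\ \ge 0 .$$

**Corollary 3.1.** *Let $\alpha\in[0,1)$ and suppose that*
$$\sigma\le\frac{(1-\alpha)r^2}{3D(X)} .$$
*Then every feasible point $\lambda$ of (5) with $D_\tau(\lambda)\ge(1-\alpha)D_\tau(\lambda^*)$ has $d_\tau>0$, and the induced certificate satisfies*
$$\epsilon_{\rm cert}(\xi\mid P_\tau,Q_1)\le\frac{2D(X)W_\tau}{(1-\alpha)r^2}\,\sigma . \tag{9}$$
*If $\sup_{x,y\in X}(F(x)-F(y))\le C<\infty$, then $W_\tau\le C+\delta$.*

See Appendix B.3 for the proof.

*Remark 3.1.* Corollary 4.1 of [5] assumes $\rho(Q_{\tau+1})\le\frac{(1-\alpha)r^2}{16nD(Q_1)}$ and bounds the residual by $\frac{16nD(Q_1)W_\tau}{(1-\alpha)r^2}\rho(Q_{\tau+1})$. Since $\sigma\le\rho(Q_{\tau+1})$ and $D(X)\le D(Q_1)$, that assumption implies ours, and that bound is at least $8n$ times the one in (9).

*Remark 3.2.* The feasible point $\lambda=2\mu/\sigma$ constructed in Appendix B has $S(\lambda)=2/\sigma$. By estimate (12), whenever $\sigma<r$ it induces a certificate with residual at most $\sigma W_\tau/(r-\sigma)$. This bound does not involve the ratio $D(X)/r$.

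## 4 A Tight Example

Let $X$ be the unit ball, let $Q_1=[-1,1]^n$, and let $F(x)$ be the first coordinate of $x$, with an exact oracle. For $s\in(0,1)$, query $x_1=(-1+2s,0,\dots,0)$ and add the cut through $x_1$. Then
$$Q_2=[-1,-1+2s]\times[-1,1]^{n-1},\qquad r=1,\quad D(X)=2,\quad\sigma=s .$$

Let $\lambda_0$ be the multiplier of the cut, and let $\lambda_j^+$ and $\lambda_j^-$ be those of the upper and lower bounds on coordinate $j$. The equation $A^\top\lambda=0$ says that $\lambda_1^-=\lambda_0+\lambda_1^+$ and $\lambda_j^-=\lambda_j^+$ for $j\ge2$. Hence $b^\top\lambda=2s\lambda_0+2\sum_j\lambda_j^+$, and the value of (5) is $1/s$.

The right-hand side of (7) equals $1/s-1$. Letting $s\to0$ shows that the constant $2$ in (7) cannot be increased in any dimension.

## 5 Conclusions

The value of the certificate LP of [5] is governed by the inradius $\sigma$ of the localizer: it lies between $\frac{r-\sigma}{D(X)}\cdot\frac2\sigma$ and $\frac2\sigma$. Volume enters only through the comparison (1). The factor $n$ in the original bound came from the use of John's ellipsoid, and it disappears from both the LP estimate and the residual estimate.

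## Appendix A. Proofs of the Proposition and the Lemma

### A.1 Proof of Proposition 2.1

Let $x\in X$ with $F(x)<\infty$. Convexity and (2) give
$$F(x^\tau)-F(x)\le\sum_{t\in I_\tau}\xi_t\langle e_t,x_t-x\rangle+\delta .$$
The terms $\xi_t\langle e_t,x_t-x\rangle$ with $t\notin I_\tau$ are nonnegative. Adding them bounds the right-hand side by $\epsilon_{\rm cert}(\xi\mid P_\tau,\mathbf B)+\delta$. ∎

### A.2 Proof of Lemma 3.1

At the center of a ball of radius $\sigma$ in $Q_{\tau+1}$, the $i$-th slack is at least $\sigma\|a_i\|$. By (6), every feasible $\lambda$ therefore satisfies $\sigma D_\tau(\lambda)\le\sigma S(\lambda)\le b^\top\lambda\le2$. Thus the feasible set is compact, and it contains $0$. ∎

## Appendix B. Proofs of Theorem 3.1 and Corollary 3.1

We first read off multipliers from a ball in the localizer, and then estimate their objective value using a ball in $X$. Write $u_i:=a_i/\|a_i\|$.

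### B.1 A Largest Ball in the Localizer

Let $z$ be the center of a largest ball in $Q_{\tau+1}$. The smallest of the distances $(b_i-a_i^\top z)/\|a_i\|$ equals $\sigma$. Let $T$ be the set of indices attaining it.

Let $p$ be the shortest vector in $\operatorname{conv}\{u_i:i\in T\}$. For $i\in T$, the derivative of $\|p+s(u_i-p)\|^2$ at $s=0$ is nonnegative, so $\langle u_i,p\rangle\ge\|p\|^2$. If $p\ne0$, then replacing $z$ by $z-\varepsilon p$ with small $\varepsilon>0$ makes all $m$ distances exceed $\sigma$. This contradicts the maximality of the ball. (This is the usual nearest-point proof of Gordan's alternative.)

Hence $\sum_{i\in T}\theta_iu_i=0$ for some $\theta_i\ge0$ with sum $1$. Put $\mu_i:=\theta_i/\|a_i\|$ for $i\in T$, and $\mu_i:=0$ otherwise. Then
$$\mu\ge0,\qquad A^\top\mu=0,\qquad S(\mu)=1,\qquad b^\top\mu=\sigma, \tag{10}$$
where the last equality is (6) at $x=z$.

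### B.2 A Largest Ball in the Feasible Set

Let $\bar x$ be the center of a ball of radius $r$ in $X$, and put $y_i:=\bar x+ru_i\in X$. For any $\lambda\ge0$ with $A^\top\lambda=0$, identity (6) at $x=\bar x$ gives
$$rS(\lambda)-b^\top\lambda=\sum_{i=1}^m\lambda_i(a_i^\top y_i-b_i)\le\sum_{i\in\mathcal P_\tau}\lambda_i\langle a_i,y_i-x_{t(i)}\rangle . \tag{11}$$
The inequality uses (4) for $i\notin\mathcal P_\tau$ and (3) for $i\in\mathcal P_\tau$.

For $i\in\mathcal P_\tau$, both $y_i$ and $x_{t(i)}$ lie in $X$, so $\langle a_i,y_i-x_{t(i)}\rangle\le D(X)\|a_i\|$. Taking $\lambda=\mu$ in (11) yields $r-\sigma\le D(X)D_\tau(\mu)$. By (10), the point $2\mu/\sigma$ is feasible for (5). Therefore
$$D_\tau(\lambda^*)\ge\frac2\sigma D_\tau(\mu)\ge\frac2{D(X)}\left(\frac r\sigma-1\right),$$
which is (7).

If the right-hand side of (8) is nonpositive, then (8) holds because $D_\tau(\lambda^*)\ge0$. Otherwise it follows from (7), since $\sigma\le\rho(Q_{\tau+1})$ and $D(X)\le D(Q_1)$. This proves Theorem 3.1. ∎

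### B.3 Proof of Corollary 3.1

Consider first any feasible $\lambda$ with $rS(\lambda)>2$. The left-hand side of (11) is then positive, so $d_\tau>0$. Each inner product on the right of (11) is at most $W_\tau$, so
$$rS(\lambda)-2\le W_\tau d_\tau .$$
For $x\in Q_1$ the initial constraints have nonnegative slack. Hence (3) and (6) give
$$d_\tau\sum_{t=1}^\tau\xi_t\langle e_t,x_t-x\rangle=\sum_{i\in\mathcal P_\tau\cup\mathcal N_\tau}\lambda_ia_i^\top(x_{t(i)}-x)\le\sum_{i=1}^m\lambda_i(b_i-a_i^\top x)\le2 .$$
Combining the two inequalities, we obtain
$$\epsilon_{\rm cert}(\xi\mid P_\tau,Q_1)\le\frac2{d_\tau}\le\frac{2W_\tau}{rS(\lambda)-2}. \tag{12}$$
This is the estimate of [5, Lemma 4.2], with $S(\lambda)$ in place of $D_\tau(\lambda)$.

Now let $\lambda$ be as in the corollary, and put $\kappa:=\frac{(1-\alpha)r^2}{D(X)\sigma}$, so that $\kappa\ge3$. Using $S(\lambda)\ge D_\tau(\lambda)$, the bound (7) and $2r\le D(X)$, we get
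$$rS(\lambda)-2\ \ge\ 2\kappa-\frac{2(1-\alpha)r}{D(X)}-2\ \ge\ 2\kappa-3\ \ge\ \kappa>0 .$$
Thus (12) applies and bounds the residual by $2W_\tau/\kappa$, which is (9).

Finally, (2) gives $\langle e_t,x-x_t\rangle\le F(x)-F(x_t)+\delta\le C+\delta$ for $t\in I_\tau$ and $x\in X$. Hence $W_\tau\le C+\delta$. ∎

## References

1. Boyd, S., Vandenberghe, L.: *Convex Optimization*. Cambridge University Press (2004)
2. Dadush, D., Végh, L.A., Zambelli, G.: On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820 (2026). Preliminary version in SODA 2022
3. Elzinga, J., Moore, T.G.: A central cutting plane algorithm for the convex programming problem. Math. Program. 8, 134–145 (1975)
4. Gladin, E.: Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448 (2026)
5. Gladin, E., Gasnikov, A., Dvurechensky, P.: Accuracy certificates for convex minimization with inexact oracle. J. Optim. Theory Appl. 204, Article 1 (2025). Statement numbers and comparisons refer to arXiv:2310.00523
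6. Jiang, H., Lee, Y.T., Song, Z., Wong, S.C.-W.: An improved cutting plane method for convex optimization, convex-concave games and its applications. STOC 2020, 944–953. Full version: arXiv:2004.04250
7. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
8. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35(1), 52–78 (2010)
9. Rodomanov, A., Nesterov, Y.: Subgradient ellipsoid method for nonsmooth convex problems. Math. Program. 199, 305–341 (2023). arXiv:2106.13340
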